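\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Gbf}{\mathbf G}
\newcommand{\Cbf}{\mathbf C}
\newcommand{\Dbf}{\mathbf D}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Ycal}{\mathcal Y}
\newcommand{\Zcal}{\mathcal Z}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Psf}{\mathsf P}
\newcommand{\Qsf}{\mathsf Q}
\newcommand{\Lsf}{\mathsf L}
\newcommand{\ikd}{\mathbf k}
\newcommand{\aikd}{\boldsymbol\kappa}
\newcommand{\E}{\mathbb E}
\renewcommand{\phi}{\varphi}

\title[Completeness and extreme rays in the tropical cone]
{Completeness and extreme rays in the cone of tropical diagrams of probability spaces}
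\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Matveev and Portegies completed the space of diagrams of probability spaces to a convex cone in a Banach space, the \emph{tropical cone}, and conjectured that the dense subspaces used in their construction already exhaust it. We show that this holds if and only if the indexing category is a chain. For any other indexing category and any positive non-decreasing function $\phi$, the sequences with defect $O(\phi)$ in the intrinsic entropy distance reach the whole cone if $\int_1^\infty\phi(t)t^{-2}dt$ diverges, and only a meagre subset if it converges. We also split every tropical cone into a finite direct sum. Each summand is either a half-line, or a cone that is not locally compact and whose generic point spans an extreme ray.
\end{abstract}
\maketitle

\section{Introduction}

In \cite{MP18,MP19,MP20} Matveev and Portegies developed a geometric approach to information optimization problems, such as the description of the entropic cone. Its central object is the \emph{tropical cone} $\Psf=\mathbf{Prob}[\Gbf]$, which records the large-scale geometry of commutative diagrams of finite probability spaces of a given shape $\Gbf$. The entropic cone is a linear image of a cone of tropical diagrams. One would therefore like to know how the points of $\Psf$ can be represented, and what its extreme rays are.

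Diagrams carry an intrinsic entropy distance $\ikd$ and its stabilization $\aikd$. Points of $\Psf$ are represented by sequences of diagrams that are additive up to a defect $O(\phi)$ measured in $\aikd$. Here $\phi$ is a positive ``admissible'' function, such as $t^{3/4}$. Measuring the defect in $\ikd$ gives a subset $\Qsf_\phi$, and sequences of tensor powers give a smaller subset $\Lsf$:
\begin{equation}\label{eq:inclusions}
 \Lsf\subset\Qsf_\phi\subset\Psf .
\end{equation}
The main theorem of \cite{MP19}, Theorem~4.5 there, says that $\Psf$ is complete and that both subsets are dense. It is followed by the conjecture that all the maps in the theorem are isometries, which means that both inclusions in \eqref{eq:inclusions} are equalities.

We decide this question for each inclusion and each $\Gbf$ (Theorem~\ref{t:main}). Both are equalities for chains. For every other indexing category, the two-fan included, both are strict, and $\Qsf_\phi$ is meagre in $\Psf$. We also find the exact amount of defect that is needed. If $\Gbf$ is not a chain and $\phi$ is any positive non-decreasing function, then
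\[
 \Qsf_\phi=\Psf\quad\Longleftrightarrow\quad\int_1^\infty\frac{\phi(t)}{t^2}\,dt=\infty .
\]
Nevertheless, each individual point of $\Psf$ lies in $\Qsf_\phi$ for some $\phi$ with a convergent integral. Thus the completeness theorem extends to the intrinsic distance once the defect function may depend on the sequence.

The same method gives information about the convex structure of $\Psf$, which was determined in \cite{MP19} for chains. Join two objects of $\Gbf$ by an edge if there is no morphism between them. We show that $\Psf$ is a direct sum over the connected components of this graph (Theorem~\ref{t:structure}). An isolated vertex contributes a half-line. Any other component contributes a cone that is not locally compact and in which a generic point, in the sense of Baire, spans an extreme ray. The extreme rays of such a summand are dense, like the extreme points of Poulsen's simplex \cite{Pou61}. The same holds for the cone generated by $N$-tuples of random variables, $N\ge2$.

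For full diagrams on three or more variables, $\Lsf\ne\Psf$ can be deduced from the theorem of Zhang and Yeung \cite{ZY97} that the set of entropy vectors is not closed. That argument does not apply to two-fans and does not locate $\Qsf_\phi$. The integral condition above comes from the subadditivity lemma of de Bruijn and Erd\H os \cite{dBE52}. F\"uredi and Ruzsa \cite{FR18} showed that it is necessary in that lemma, and our construction for divergent integrals is in the same spirit. Most of our work concerns convergent integrals.

Our tool is a small perturbation of a diagram, which we call \emph{tagging}. The atoms of one space are read as polynomials, and a random point on the graph of the polynomial is added to another space. Incident points and lines are a classical source of non-extractable mutual information \cite{CMRSV02}; see Matveev and Romashchenko \cite{MR26} for recent results on general expanders. We use incidences to control approximate tensor factorizations. Up to a conditioning, a factor of a power of a tagged diagram has to consist of whole copies of that diagram. A counting argument then shows that the asymptotic distance detects the size of these copies.

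Section~\ref{s:entropy} contains entropy estimates that do not involve diagrams. In Section~\ref{s:tagging} we recall the tropical cone and study tagged diagrams. The inclusions \eqref{eq:inclusions} are treated in Section~\ref{s:sequences} and extreme rays in Section~\ref{s:extreme}. We finish with the direct sum decomposition in Section~\ref{s:structure}.

\section{Entropy estimates for random sets of coordinates}\label{s:entropy}

\subsection{Shannon inequalities}
Random variables take finitely many values, and logarithms are to base $2$. Probability spaces are extended whenever new variables are needed. We write
\[
 d(U,V):=H(U|V)+H(V|U),\qquad \sigma(U|V):=-\log p(U|V).
\]
The \emph{surprisal} $\sigma(U|V)$ is a non-negative random variable with mean $H(U|V)$. Replacing $U$ by $U'$ in a joint entropy changes it by at most $d(U,U')$. We will use the inequalities
\begin{align}
 H(F|V)&\le H(F|B,V)+H(F|B',V)+I(B:B'|V),\label{eq:sh1}\\
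 H(B|F,V)&\le H(B|F,F',V)+H(F|B,V)+H(F'|B',V)+I(B:B'|V),\label{eq:sh2}
\end{align}
and
\begin{equation}\label{eq:sh3}
 H(W|B,V)+H(W|B',V)\le H(W|V)+H(W|B,B',V)+I(B:B'|W,V).
\end{equation}
To see the first two, note that $I(B,F:B',F'|V)$ is at most the sum of the last three terms of \eqref{eq:sh2}. It is at least $I(B:F'|F,V)$, and at least $H(F|V)$ if $F=F'$. The two sides of \eqref{eq:sh3} differ by $I(B:B'|V)$.

\subsection{Restriction to a random set}
For a tuple $U=(U_1,\dots,U_T)$ and a random subset $S$ of $[T]=\{1,\dots,T\}$ put
\[
 U_S:=\big(S,(U_i)_{i\in S}\big).
\]
The set $S$ is part of $U_S$, and it may depend on all other variables in any way. Note that $H(S)\le T$.

\begin{lemma}\label{l:subset}
Let $(U_i,V_i)$, $i\in[T]$, be independent pairs and let $S\subset[T]$ be a random set. Then $\Sigma:=\E\sum_{i\in S}\sigma(U_i|V_i)$ satisfies
\[
 H(U_S|V_S)\le\Sigma\le H(U_S|V)\le\Sigma+H(S).
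\]
\end{lemma}
\begin{proof}
Given $V_S$, the product $\prod_{i\in S}p(u_i|V_i)$ is a probability distribution on the possible values of $U_S$. The first bound is Gibbs' inequality for it. The same product bounds from above the conditional probability of that value of $U_S$ given $V$, which gives the second. The third follows from the first.
\end{proof}

\subsection{Points on graphs of polynomials}
The next lemma is an entropic form of the fact that two lines have at most one common point, compare \cite{CMRSV02}. Its proof uses a conditionally independent copy, as in \cite{ZY98}.

\begin{lemma}\label{l:incidence}
For $i\in[T]$ let $Y_i$ be a random polynomial of degree less than $\ell$ over $\mathbb F_{2^m}$, and let $W_i$ be a random point on its graph. Let $U$ be another random variable. Whatever the joint distribution, there is a random set $R\subset[T]$ with
\[
 H(Y_R|W,U)\le2T,\qquad m\,\E|R|\ge2H(W|Y,U)-H(W|U)-T\log\ell .
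\]
\end{lemma}
\begin{proof}
Let $\tilde Y$ be a conditionally independent copy of $Y$ given $(W,U)$, and put $R:=\{i:Y_i=\tilde Y_i\}$. Given $R$, the variable $Y_R$ is a function of $Y$ and also of $\tilde Y$. Therefore
\[
 H(Y_R|W,U)\le H(R)+I(Y:\tilde Y|R,W,U)\le2H(R)\le 2T.
\]
The point $W_i$ lies on the graphs of both $Y_i$ and $\tilde Y_i$. These share $2^m$ points if $i\in R$, and fewer than $\ell$ points otherwise. By \eqref{eq:sh3},
\[
 2H(W|Y,U)-H(W|U)\le H(W|Y,\tilde Y)\le m\,\E|R|+T\log\ell.\qedhere
\]
\end{proof}

\subsection{Pairs with full support}
We need a version of the inequality of K.~and Yu.~Makarychev \cite{MM05} in which a random set of coordinates has been revealed. It will be used only in Section~\ref{s:extreme}.

\begin{lemma}\label{l:support}
Let $\mu$ be a strictly positive distribution on a product of two finite sets. There is $\Lambda=\Lambda(\mu)$ with the following property. If $(X_i,Y_i)$, $i\in[N]$, are independent with law $\mu$, then for every random variable $B$ and every random set $S\subset[N]$
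\[
 H(B|Y_S)\le\Lambda\big(H(B|Y)+H(B|Y_S,X)+H(S)\big).
\]
\end{lemma}
\begin{proof}
Let $\nu$ be a law of $M$ pairs. Denote by $D$ its relative entropy with respect to $\mu^M$, and by $D_X,D_Y$ the relative entropies of its two marginals. With $\theta:=\min\mu/\max\mu$ we have
\begin{equation}\label{eq:contraction}
 \theta D\le(D-D_X)+(D-D_Y).
\end{equation}
Inequalities of this kind go back to \cite{AG76}. We include the comparison argument of Holley and Stroock \cite{HS87}.

Let $M=1$ and $f=\nu/\mu$. Up to the factor $\ln2$, the numbers $D$, $D-D_X$, $D-D_Y$ are the infima of $\int(f\ln(f/u)-f+u)\,d\mu$ over positive functions $u$ that are, respectively, constant, functions of $x$, and functions of $y$. If we keep $f$ and replace $\mu$ by the uniform measure, the first infimum is at most the sum of the other two, by subadditivity of entropy. The integrand is non-negative, so comparing the two measures gives \eqref{eq:contraction}. For general $M$, apply $D_X+D_Y\le(2-\theta)D$ to the law of each pair given the preceding pairs, and use the chain rule and convexity of relative entropy.

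Now apply \eqref{eq:contraction} to the conditional law of $(X_i,Y_i)_{i\notin S}$ given $U:=(Y_S,B)$, and keep the letters $D,D_X,D_Y$ for the averages over $U$. We have
\[
 H(Y_{S^c}|X_{S^c},U)\ge H(Y|X,U)\ge H(Y|X)-H(Y_S|X)-H(B|Y_S,X).
\]
From this and Lemma~\ref{l:subset} we obtain
\begin{align*}
 D-D_X&=\E\sum_{i\notin S}\sigma(Y_i|X_i)-H(Y_{S^c}|X_{S^c},U)\le H(S)+H(B|Y_S,X),\\
 D-D_Y&\le H(X_{S^c}|Y)-H(X_{S^c}|Y,S,B)\le H(S)+H(B|Y),\\
 D\ge D_Y&\ge H(Y_{S^c}|Y_S)-H(Y_{S^c}|Y_S,B)\ge H(B|Y_S)-H(B|Y).
\end{align*}
Substituting in \eqref{eq:contraction} proves the lemma.
\end{proof}

\section{Tropical diagrams and tagging}\label{s:tagging}

\subsection{The tropical cone}
An indexing category $\Gbf$ is a finite poset in which any two objects have a least upper bound. We write $c\le c'$ if there is a morphism $c'\to c$, and denote the number of objects by $g$. A $\Gbf$-diagram $\Xcal$ amounts to a family of jointly distributed random variables $(X_c)_{c\in\Gbf}$ such that $X_c$ is a function of $X_{c'}$ whenever $c\le c'$. The tensor product is the independent product. A diagram is \emph{homogeneous} if its automorphism group is transitive on each of its spaces.

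The \emph{cost} of a coupling of two diagrams $\Xcal,\Ycal$ is $\sum_cd(X_c,Y_c)$. The intrinsic distance $\ikd(\Xcal,\Ycal)$ is the least cost, and the asymptotic distance is
\[
 \aikd(\Xcal,\Ycal):=\lim_{n\to\infty}\tfrac1n\ikd(\Xcal^n,\Ycal^n)\le\ikd(\Xcal,\Ycal).
\]
Tensoring with a fixed diagram does not increase either distance.

A \emph{defect function} is a non-decreasing function $\phi:[1,\infty)\to(0,\infty)$. It is \emph{summable} if $\int_1^\infty\phi(t)t^{-2}dt<\infty$, and \emph{admissible} if $s\int_s^\infty\phi(t)t^{-2}dt\le D_\phi\,\phi(s)$ for some constant $D_\phi$ and all $s\ge1$. A sequence of diagrams $\Xcal(n)$, with $\Xcal(0)$ trivial, has \emph{$\ikd$-defect} $O(\phi)$ if
\[
 \ikd\big(\Xcal(m+n),\Xcal(m)\otimes\Xcal(n)\big)\le C\phi(m+n)
\]
for some $C$ and all $m,n\ge1$. The $\aikd$-defect is defined likewise. We rely on the following results, see \cite[Corollary 2.4, Proposition 3.1, Theorems 4.5, 5.1 and 6.1]{MP19}.

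\begin{theorem}[Matveev--Portegies]\label{t:MP}
After identification of points at distance zero, $\Psf=\mathbf{Prob}[\Gbf]$ is a closed convex cone in a Banach space, with the following properties.
\begin{enumerate}
\item Each diagram $\Xcal$ has a class $[\Xcal]\in\Psf$, with $[\Xcal\otimes\Ycal]=[\Xcal]+[\Ycal]$ and $\|[\Xcal]-[\Ycal]\|=\aikd(\Xcal,\Ycal)$. The set $\Lsf$ of these classes is dense.
\item If $\phi$ is admissible, a sequence with $\aikd$-defect $O(\phi)$ represents a point $x$ with $\|x-[\Xcal(n)]/n\|=O(\phi(n)/n)$, and every point is so represented.
\item Positive multiples of classes of homogeneous diagrams are dense.
\item If $\Gbf$ is a chain, entropy identifies $\Psf$ with the cone of non-negative non-decreasing functions on $\Gbf$.
\end{enumerate}
\end{theorem}

Note that $\|[\Xcal]\|=\sum_cH(X_c)$ is also the intrinsic distance from $\Xcal$ to the trivial diagram.

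\subsection{Tagged diagrams}
For the rest of this section fix two incomparable objects $a,b$. For a diagram $\Acal$ and $L>0$ put
\[
 \sigma_\Acal:=\sigma(A_b|A_a),\qquad h(\Acal):=\E\,\sigma_\Acal,\qquad h_L(\Acal):=\E\min(\sigma_\Acal,L).
\]
Since $\sigma(U,U')$ dominates both $\sigma(U)$ and $\sigma(U')$, we have $\E|\sigma(U)-\sigma(U')|\le d(U,U')$. Also $\sigma_\Acal=\sigma(A_a,A_b)-\sigma(A_a)$. Hence, under an optimal coupling,
\begin{equation}\label{eq:surprisal}
 \E|\sigma_\Acal-\sigma_{\Acal'}|\le2\,\ikd(\Acal,\Acal').
\end{equation}
In particular, the additive function $h$ extends to a continuous non-negative linear function on $\Psf$.

Let $\Xcal$ be a diagram, and let $\beta$ be a positive integer such that $X_b$ has at most $2^\beta$ atoms. Let $\ell$ be a positive integer, let $n$ be a multiple of $\ell$, and put $m:=\beta n/\ell$. Encode the atoms of $X_b^n$ injectively by polynomials of degree less than $\ell$ over $\mathbb F_{2^m}$. Let $W$ be the point of the graph of the polynomial $X_b^n$ over a uniform abscissa independent of $\Xcal^n$. The \emph{tagged diagram} $\Zcal_n$ is given by
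\[
 Z_c:=(X_c^n,W)\quad\text{if }c\ge a,\qquad Z_c:=X_c^n\quad\text{otherwise}.
\]
Thus $Z_b=X_b^n$. The evident coupling of $\Zcal_n$ with $\Xcal^n$ has cost at most $2gm$, so the points $z_n:=[\Zcal_n]/n$ satisfy
\begin{equation}\label{eq:close}
 \|z_n-[\Xcal]\|\le2g\beta/\ell .
\end{equation}

In a power $\Zcal_n^T$ we denote by $X_i,Y_i,W_i$ the $i$-th copies of $X_a^n,X_b^n,W$. From now on $X,Y,W$ stand for the corresponding $T$-tuples. The space of $\Zcal_n^T$ at $b$ is $Y$, and the space at $a$ is $V:=(X,W)$. By construction,
\begin{equation}\label{eq:tag}
 \sigma(W_i|Y_i)=\sigma(W_i|X_i,Y_i)=m .
\end{equation}
Moreover, $W_i$ has at most $2^{2m}$ values and $Y_i$ has at most $2^{\ell m}$ values.

\subsection{Approximate factorizations}
In the remaining statements of this section we assume
\begin{equation}\label{eq:assume}
 h(\Xcal)>0\qquad\text{and}\qquad\ell\ge2\beta/h(\Xcal).
\end{equation}
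Implicit constants depend only on $\Xcal$, $\beta$ and $\ell$.

\begin{lemma}\label{l:split}
Suppose $\Zcal_n^T$ is coupled with a tensor product $\Acal\otimes\Acal'$ at cost at most $\Delta$. Put $B:=A_b$, $B':=A'_b$ and $\varepsilon:=\Delta+T\sqrt n$. Then there is a random set $S\subset[T]$ such that
\[
 H(Y_S|B,V)+H(B|Y_S,V)+H(B'|Y_{S^c},V)=O(\varepsilon).
\]
\end{lemma}
\begin{proof}
The variables $B,B'$ are independent given $(A_a,A_a')$, so $I(B:B'|V)\le4\Delta$. By \eqref{eq:tag}, both $H(W|X,Y,B)$ and $H(W|X,Y,B')$ are at least $mT-\Delta$, while $H(W|X,B,B')\le mT+\Delta$. Since $H(W|X)\le2mT$, inequality \eqref{eq:sh3} yields
\[
 H(W|X,B)+H(W|X,B')\le3mT+5\Delta.
\]
Let $R,R'$ be the sets given by Lemma~\ref{l:incidence} for $U=(X,B)$ and $U=(X,B')$. Adding the two lower bounds we get
\begin{equation}\label{eq:cover}
 m\,\E\big(|R|+|R'|\big)\ge mT-O(\varepsilon).
\end{equation}

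Next we show that $Q:=R\cap R'$ is small. Both $H(Y_Q|B,V)$ and $H(Y_Q|B',V)$ are at most $3T$. Hence $H(Y_Q|V)=O(\varepsilon)$ by \eqref{eq:sh1}. On the other hand,
\[
 \sigma(Y_i|X_i,W_i)=\sigma(Y_i|X_i)+m-\sigma(W_i|X_i).
\]
The term $\sigma(Y_i|X_i)$ is a sum of $n$ independent copies of $\sigma_\Xcal$. It is therefore within $O(\sqrt n)$ in $L^1$ of the constant $nh(\Xcal)\ge2m$. Lemma~\ref{l:subset} gives $\E\sum_{i\in Q}\sigma(W_i|X_i)\le H(W_Q)\le T+2m\,\E|Q|$. A second application of that lemma gives
\[
 H(Y_Q|V)\ge\E\sum_{i\in Q}\sigma(Y_i|X_i,W_i)\ge m\,\E|Q|-O(T\sqrt n).
\]
Thus $m\,\E|Q|=O(\varepsilon)$, and by \eqref{eq:cover} also $m\,\E\big|[T]\setminus(R\cup R')\big|=O(\varepsilon)$.

Take $S:=R$. Then $H(Y_S|B,V)\le2T$ and
\[
 H(Y_{S^c}|B',V)\le3T+\ell m\,\E\big|[T]\setminus(R\cup R')\big|=O(\varepsilon).
\]
The remaining two bounds follow from \eqref{eq:sh2} with $F=Y_S$, $F'=Y_{S^c}$, and from the same inequality with primed and unprimed variables exchanged.
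\end{proof}

\subsection{Separation of scales}
A product of $K$ diagrams has $2^K$ evident factorizations, whereas Lemma~\ref{l:split} offers only $2^T$ sets $S$. Comparing the two shows that, for large $n$, a diagram approximating $z_n$ must owe almost all of its conditional entropy to atoms of very large surprisal.

\begin{proposition}\label{p:scale}
Under assumption \eqref{eq:assume} there is $C=C(\Xcal,\beta,\ell)$ such that for every $n$ divisible by $\ell$, every diagram $\Acal$, every $t\in\mathbb N$ and every $L>0$
\[
 \frac{h_L(\Acal)}t\le C\left(\Big\|z_n-\frac{[\Acal]}t\Big\|+\frac1t+\frac Ln+\frac1{\sqrt n}\right).
\]
\end{proposition}
\begin{proof}
Let $\delta>\|z_n-[\Acal]/t\|$, so that $\aikd(\Zcal_n^t,\Acal^n)<\delta nt$. For a large $q$ put $T:=qt$ and $K:=qn$. Then $\Zcal_n^T$ and $\Acal^K$ have a coupling of cost at most $\delta nT$. Denote by $\Omega$ the collection of all variables in this coupling, and put $\varepsilon:=\delta nT+T\sqrt n$. Let $A_k,B_k$ be the spaces at $a,b$ in the $k$-th copy of $\Acal$, and let $A=(A_k)_{k\in[K]}$ and $\sigma_k=\sigma(B_k|A_k)$.

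Let $J$ be a uniform random subset of $[K]$, independent of $\Omega$. For each value of $J$, apply Lemma~\ref{l:split} to the factorization of $\Acal^K$ into the copies inside and outside $J$. This defines a conditional law of $S$ given $(\Omega,J)$ for which
\[
 H(Y_S|B_J,V)=O(\varepsilon),\qquad H(B_J|Y_S,V)\le K+O(\varepsilon).
\]
Let $J'$ be a conditionally independent copy of $J$ given $(\Omega,S)$. The first bound also holds for $J'$, and $H(V|A)\le\varepsilon$. Therefore $H(B_J|B_{J'},A)\le K+O(\varepsilon)$. By Lemma~\ref{l:subset},
\[
 H(B_J|B_{J'},A)\ge H(B_{J\cup J'}|A)-H(B_{J'}|A)\ge\E\sum_{k\in J\setminus J'}\sigma_k-K.
\]
Writing $p_k:=\mathbb P(k\in J\mid\Omega,S)$, we conclude that
\begin{equation}\label{eq:count}
 \E\sum_kp_k(1-p_k)\,\sigma_k\le2K+O(\varepsilon).
\end{equation}

The binary entropy function satisfies $H_2(p)\le1-(p-\frac12)^2$. Hence
\[
 \E\sum_k(p_k-\tfrac12)^2\le K-H(J|\Omega,S)=I(J:S|\Omega)\le T.
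\]
Since $p(1-p)=\frac14-(p-\frac12)^2$, replacing $\sigma_k$ by $\min(\sigma_k,L)$ in \eqref{eq:count} gives
\[
 \tfrac14K\,h_L(\Acal)-LT\le2K+O(\delta nT+T\sqrt n).
\]
Divide by $tK=nT$ and let $\delta$ decrease to $\|z_n-[\Acal]/t\|$.
\end{proof}

\begin{corollary}\label{c:noncompact}
Under assumption \eqref{eq:assume}, the bounded sequence $(z_n)$ has no convergent subsequence. In a closed convex subcone of $\Psf$ containing this sequence, no ball is totally bounded.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{p:scale} to $\Acal^t$, with $L$ larger than all values of its surprisal. Letting $n\to\infty$ and then $t\to\infty$ gives $h(x)\le C\liminf_n\|z_n-x\|$ for $x=[\Acal]$, and by density for all $x\in\Psf$. Hence $h$ vanishes at any limit of a subsequence. But $h(z_n)\ge h(\Xcal)-m/n\ge h(\Xcal)/2$, so there is no such limit. For the last assertion consider the points $x+\lambda z_n$ with small $\lambda>0$.
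\end{proof}

A diagram with $h>0$ always exists: put the same random bit at all objects $c\ge b$ and trivial spaces elsewhere. Adding small multiples of its class shows that the open set $\{h>0\}$ is dense in $\Psf$.

\section{Linear and quasi-linear sequences}\label{s:sequences}

For a defect function $\phi$, let $\Qsf_\phi\subset\Psf$ be the set of points of the form $\lim_n[\Xcal(n)]/n$, where the sequence $\Xcal(n)$ has $\ikd$-defect $O(\phi)$.

\subsection{Equipartition as an obstruction}
In this subsection $\Gbf$ is not a chain, and $a,b$ are incomparable objects. Let $\rho=(\rho_j)$ be positive numbers tending to zero. Call $x\in\Psf$ \emph{$\rho$-regular} if there are diagrams $\Acal_j$ with
\[
 \|x-2^{-j}[\Acal_j]\|=O(\rho_j)\qquad\text{and}\qquad\E\big|2^{-j}\sigma_{\Acal_j}-h(x)\big|\to0 .
\]

\begin{proposition}\label{p:meagre}
For each $\rho$, the set of $\rho$-regular points is meagre in $\Psf$.
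\end{proposition}
\begin{proof}
For $r\in\mathbb N$ let $F_r$ be the set of points $x$ such that for every $j\ge r$ some diagram $\Acal$ satisfies
\[
 \|x-2^{-j}[\Acal]\|\le r\rho_j\qquad\text{and}\qquad2^{-j}h_{4^j}(\Acal)\ge1/r .
\]
If $x$ is $\rho$-regular, then $2^{-j}h_{4^j}(\Acal_j)\to h(x)$. So $x$ lies either in the nowhere dense set $\{h=0\}$ or in some $F_r$. It remains to show that $F_r$ is nowhere dense.

A non-empty open set $O\subset\Psf$ contains a class $[\Xcal]$ with $h(\Xcal)>0$. By \eqref{eq:close} we can fix $\ell$ satisfying \eqref{eq:assume} such that all $z_n$ lie in $O$. For $x\in F_r$ and $j\ge r$, Proposition~\ref{p:scale} gives
\[
 1/r\le C\big(\|z_n-x\|+r\rho_j+2^{-j}+4^j/n+n^{-1/2}\big).
\]
Choose first $j$ and then $n$ large, independently of $x$. Then $\|z_n-x\|\ge1/(2Cr)$ for all $x\in F_r$. Thus $O$ is not contained in the closure of $F_r$.
\end{proof}

\begin{lemma}\label{l:regular}
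Let $\phi$ be summable and put $\rho_j:=\sum_{i>j}2^{-i}\phi(2^i)$. Then $\rho_j\to0$, and every point of $\Qsf_\phi$ is $\rho$-regular.
\end{lemma}
\begin{proof}
The series converges because $2^{-i}\phi(2^i)\le2\int_{2^i}^{2^{i+1}}\phi(t)t^{-2}dt$. Let $\Xcal(n)$ represent $x\in\Qsf_\phi$, and put $\Acal_j:=\Xcal(2^j)$. Iterating $\ikd(\Acal_j,\Acal_{j-1}^2)\le C\phi(2^j)$ gives
\[
 \ikd\big(\Acal_j,\Acal_i^{2^{j-i}}\big)\le C2^j\rho_i\qquad(j\ge i).
\]
In particular $\|x-2^{-i}[\Acal_i]\|\le C\rho_i$. By \eqref{eq:surprisal} and the law of large numbers,
\[
 \limsup_{j\to\infty}\E\big|2^{-j}\sigma_{\Acal_j}-2^{-i}h(\Acal_i)\big|\le2C\rho_i .
\]
Since $2^{-i}h(\Acal_i)\to h(x)$, letting $i\to\infty$ finishes the proof.
\end{proof}

\subsection{Constructions of quasi-linear sequences}

\begin{lemma}\label{l:bounded}
If $\Gbf$ is not a chain, some sequence with bounded $\ikd$-defect represents a point outside $\Lsf$.
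\end{lemma}
\begin{proof}
Let $\Lsf_r$ be the set of classes of diagrams whose initial space has at most $r$ atoms. There are finitely many underlying diagrams of sets. On each of them the class depends continuously on the distribution, by maximal coupling and Fano's inequality. So $\Lsf_r$ is compact.

Put $x_0:=0$ and $\epsilon_0:=1$. By Corollary~\ref{c:noncompact} and the density of $\Lsf$, we can choose diagrams $\Xcal_r$ and numbers $\epsilon_r>0$ inductively so that
\[
 \|[\Xcal_r]\|<\epsilon_{r-1},\qquad x_r:=x_{r-1}+[\Xcal_r]\notin\Lsf_r,\qquad
 2\epsilon_r<\min\{\epsilon_{r-1},\operatorname{dist}(x_r,\Lsf_r)\}.
\]
The limit $x$ of the $x_r$ satisfies $\|x-x_r\|\le2\epsilon_r$, so it lies in no $\Lsf_r$. It is represented by $\Xcal(n):=(\Xcal_1\otimes\dots\otimes\Xcal_n)^n$. The $\ikd$-defect of this sequence is at most
\[
 m\sum_{i>m}\|[\Xcal_i]\|+n\sum_{i>n}\|[\Xcal_i]\|\le m2^{1-m}+n2^{1-n}\le2.\qedhere
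\]
\end{proof}

\begin{lemma}\label{l:reach}
Let $\Gbf$ be any indexing category and $x\in\Psf$. Then $x\in\Qsf_\phi$ for every non-summable defect function $\phi$, and also for some summable one.
\end{lemma}
\begin{proof}
Choose diagrams $\Xcal_j$, $j\ge0$, with $[\Xcal_j]\to x$ and $\aikd(\Xcal_{j-1},\Xcal_j)<2^{-j}$. Let $M$ bound the norms of their classes.

Suppose $\phi$ is not summable, so that $\tau(n):=\int_1^n\phi(t)t^{-2}dt\to\infty$. Put
\[
 w_j(s):=\max(0,1-|s-j|),\qquad\Xcal(n):=\bigotimes_j\Xcal_j^{\lfloor nw_j(\tau(n))\rfloor}.
\]
For $s\ge0$ the vector $w(s)$ is a probability vector with at most two non-zero entries, and $w$ is $2$-Lipschitz in the norm $\|\cdot\|_1$. Hence $[\Xcal(n)]/n\to x$. The intrinsic distance between two products of the $\Xcal_j$ is at most $M$ times the $\|\cdot\|_1$-distance between the vectors of exponents. So the $\ikd$-defect is at most
\[
 M\Big(6+2m\big(\tau(m+n)-\tau(m)\big)+2n\big(\tau(m+n)-\tau(n)\big)\Big)\le M\big(6+2\phi(m+n)\big),
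\]
where we bounded $\phi(t)$ by $\phi(m+n)$ in the integrals. This proves the first claim.

For the second, choose $M_j$ such that $\ikd(\Xcal_{j-1}^n,\Xcal_j^n)\le2^{-j}n+M_j$ for all $n$. Choose integers $1=n_0<n_1<\cdots$ with $2^{-j}n_j\ge M_j$ for $j\ge1$, and put
\[
 \Xcal(n):=\Xcal_j^n\quad\text{for }n_j\le n<n_{j+1},\qquad\phi(t):=\sum_{j:\,n_j\le t}2^{-j}n_j .
\]
Then $[\Xcal(n)]/n\to x$ and $\int_1^\infty\phi(t)t^{-2}dt=\sum_j2^{-j}<\infty$. If $\Xcal(m+n)=\Xcal_i^m\otimes\Xcal_i^n$, then
\[
 \ikd\big(\Xcal_i^m,\Xcal(m)\big)\le\sum_{j:\,m<n_j\le m+n}(2^{-j}m+M_j)\le2\phi(m+n).
\]
The same holds for the other factor, so the $\ikd$-defect is at most $4\phi$.
\end{proof}

\subsection{Completeness for the intrinsic distance}
Let $\phi$ be admissible. The three embeddings $\jmath_1$, $\imath_2$, $\jmath_2$ of \cite[Theorem 4.5]{MP19} are, after passing to metric quotients, the inclusions $\Lsf\subset\Qsf_\phi$, $\Qsf_\phi\subset\Psf$ and $\Lsf\subset\Psf$. Such an embedding is an isometry in the sense of \cite{MP19} exactly when the inclusion is an equality.

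\begin{theorem}\label{t:main}
Let $\Gbf$ be an indexing category and let $\phi:[1,\infty)\to(0,\infty)$ be non-decreasing. If $\Gbf$ is a chain, then $\Lsf=\Qsf_\phi=\Psf$. If $\Gbf$ is not a chain, then:
\begin{enumerate}
\item $\Lsf\ne\Qsf_\phi$.
\item If $\int_1^\infty\phi(t)t^{-2}dt<\infty$, then $\Qsf_\phi$ is meagre in $\Psf$ and is not complete. The union of the sets $\Qsf_\psi$ over all admissible $\psi$ is also meagre.
\item If $\int_1^\infty\phi(t)t^{-2}dt=\infty$, then $\Qsf_\phi=\Psf$.
\item The union of the sets $\Qsf_\psi$ over all summable $\psi$ is $\Psf$.
\end{enumerate}
In particular, for positive admissible $\phi$, each of $\jmath_1,\jmath_2,\imath_2$ is an isometry if and only if $\Gbf$ is a chain.
\end{theorem}
\begin{proof}
Every non-negative non-decreasing function on a chain is the entropy vector of a diagram built from independent variables. So $\Lsf=\Psf$ for chains, by Theorem~\ref{t:MP}(4).

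Let $\Gbf$ not be a chain. Assertion (1) follows from Lemma~\ref{l:bounded}, and (3) and (4) are Lemma~\ref{l:reach}. For summable $\phi$, the set $\Qsf_\phi$ is meagre by Proposition~\ref{p:meagre} and Lemma~\ref{l:regular}. By Baire's theorem it is a proper subset of $\Psf$. Being dense, it is not complete.

Finally, let $\psi$ be admissible and put $u(s):=\int_s^\infty\psi(t)t^{-2}dt$. Then $u'(s)\le-u(s)/(D_\psi s)$ almost everywhere, whence $\psi(s)\le su(s)=O(s^{1-1/D_\psi})$. The union in (2) is therefore covered by the countably many meagre sets corresponding to the functions $t^{1-1/r}$, $r\in\mathbb N$.
\end{proof}

The tropical Asymptotic Equipartition Property \cite[Theorem 5.2]{MP19} says that sequences of homogeneous diagrams with $\aikd$-defect $O(t^{3/4})$ represent a dense subset $\mathbf{Prob}[\Gbf]_{\mathsf h}$ of $\Psf$. Here too, density cannot be improved to equality.

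\begin{corollary}
If $\Gbf$ is not a chain, then $\mathbf{Prob}[\Gbf]_{\mathsf h}$ is meagre in $\Psf$.
\end{corollary}
\begin{proof}
The surprisal of a homogeneous diagram is constant. By Theorem~\ref{t:MP}(2), every point of this set is thus $\rho$-regular for $\rho_j=2^{-j/4}$.
\end{proof}

\section{Extreme rays}\label{s:extreme}

A point $y\in\Psf$ is a \emph{summand} of $x$ if $x-y\in\Psf$. We call $x$ \emph{extremal} if all its summands lie on the segment from $0$ to $x$. For $x\ne0$ this means that $x$ spans an extreme ray of $\Psf$.

Let $\Cbf$ be a set of objects. A diagram is \emph{generated on $\Cbf$} if, up to isomorphism, it has the form
\[
 X_c=(\xi_e)_{e\in\Cbf,\ e\le c}
\]
for some jointly distributed variables $(\xi_e)_{e\in\Cbf}$. This class is closed under tensor products, and under tagging with $a\in\Cbf$. The closure $\Psf_\Cbf$ of the set of positive multiples of classes of such diagrams is a convex cone.

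The \emph{incomparability graph} of $\Cbf$ joins two objects of $\Cbf$ when they are incomparable. Throughout this section we assume that it is connected and that $|\Cbf|\ge2$.

\subsection{Standard summands}
Let $\Xcal$ be generated on $\Cbf$, let $\Dbf\subset\Cbf$ and let $\eta>0$. In $\Xcal^N$ write $X_{c,S}$ for the restriction of the $N$ copies of $X_c$ to a random set $S\subset[N]$. Call $y\in\Psf$ \emph{$(\Xcal,\Dbf,\eta)$-standard} if there are $N$, a coupling of $\Xcal^N$ with a product $\Acal\otimes\Acal'$, and a random set $S\subset[N]$, such that the cost of the coupling and each of the numbers
\[
 \|[\Acal]-Ny\|,\qquad H(S),\qquad H(X_{c,S}|A_c),\qquad H(X_{c,S^c}|A'_c)\qquad(c\in\Dbf)
\]
is at most $\eta N$.

\begin{lemma}\label{l:standard}
For each $\Xcal$ generated on $\Cbf$ there is a function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that every $(\Xcal,\Cbf,\eta)$-standard point is within $\omega(\eta)$ of the segment from $0$ to $[\Xcal]$.
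\end{lemma}
\begin{proof}
For any object $c$, the variable $X_c$ is determined by the $X_e$ with $e\in\Cbf$, $e\le c$, and $A_c$ determines the corresponding $A_e$. Hence $H(X_{c,S}|A_c)=O(\eta N)$ for all $c\in\Gbf$, and likewise $H(X_{c,S^c}|A_c')=O(\eta N)$. Since $A_c$ and $A_c'$ are independent, \eqref{eq:sh2} gives $H(A_c|X_{c,S})=O(\eta N)$. So the diagram $\Xcal_S:=(X_{c,S})_{c\in\Gbf}$ satisfies $\ikd(\Acal,\Xcal_S)=O(\eta N)$.

We now remove the dependence between $S$ and $\Xcal^N$. Marton's inequality \cite{Mar86} says that a law on words of length $N$, with relative entropy $D$ with respect to a product law, can be coupled to that product law with expected Hamming distance at most $\sqrt{ND}$. Apply it to the initial space of $\Xcal^N$ conditioned on each value of $S$. The average of $D$ is at most $H(S)\le\eta N$. We obtain a copy $\tilde\Xcal^N$ of $\Xcal^N$ that is independent of $S$ and differs from $\Xcal^N$ in at most $\sqrt\eta N$ positions on average. By Fano's inequality,
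\[
 \ikd(\Xcal_S,\tilde\Xcal_S)\le2gN\big(H_2(\sqrt\eta)+\sqrt\eta\log r\big)
\]
for $\eta\le1/4$, where $r$ is the number of atoms in the initial space of $\Xcal$.

The $M$-th power of $\tilde\Xcal_S$ consists of independent copies $S_1,\dots,S_M$ of $S$, together with the first $\sum_i|S_i|$ terms of an independent sequence of copies of $\Xcal$. Couple it with the first $\lfloor M\,\E|S|\rfloor$ terms of the same sequence. The cost is at most $gMH(S)+O(\sqrt M)$ as $M\to\infty$. Therefore
\[
 \big\|[\tilde\Xcal_S]-\E|S|\cdot[\Xcal]\big\|\le g\eta N .
\]
Adding these estimates and dividing by $N$ bounds the distance from $y$ to $\frac{\E|S|}N[\Xcal]$ as required.
\end{proof}

\subsection{Propagation along the incomparability graph}
Call $\Dbf\subset\Cbf$ \emph{rigid} if the following holds. For every $\Xcal$ generated on $\Cbf$ and every $\eta>0$, there is a non-empty relatively open set $O\subset\Psf_\Cbf$, lying within distance $\eta$ of $[\Xcal]$, such that all summands of all points of $O$ are $(\Xcal,\Dbf,\eta)$-standard.

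In the next two proofs we pass from $\Zcal_n^T$ to the underlying diagram $\Xcal^N$, where $N=nT$. A subset of $[T]$ is then regarded as a union of blocks of length $n$ in $[N]$. The cost of a coupling increases by at most $2gmT=2g\beta N/\ell$.

\begin{lemma}\label{l:base}
If $b$ is a minimal element of $\Cbf$, then $\{b\}$ is rigid.
\end{lemma}
\begin{proof}
A least element would be isolated in the incomparability graph. So $\Cbf$ has another minimal element $a$.

Suppose first that $(X_a,X_b)$ has a strictly positive law on a product of two alphabets, each with at least two letters. Then $h(\Xcal)>0$. Let $\Lambda$ be the constant of Lemma~\ref{l:support} for this law. For $\ell$ satisfying \eqref{eq:assume} put
\[
 O:=\{x\in\Psf_\Cbf:\|nx-[\Zcal_n]\|<1\}.
\]
Let $y+y'\in O$ with $y,y'\in\Psf$. Choose diagrams $\Acal_0,\Acal_0'$ whose classes are within distance $1$ of $ny,ny'$. Then $\aikd(\Zcal_n,\Acal_0\otimes\Acal_0')<3$. For large $T$, the diagrams $\Acal:=\Acal_0^T$ and $\Acal':=(\Acal_0')^T$ therefore admit a coupling of $\Acal\otimes\Acal'$ with $\Zcal_n^T$ of cost at most $3T$. Also $\|[\Acal]-Ny\|\le T$.

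Take $S,B,B'$ from Lemma~\ref{l:split}. Since $H(W)\le2mT$, both $H(B|Y_S,X)$ and $H(B'|Y_{S^c},X)$ are at most $2mT+O(T\sqrt n)$. Lemma~\ref{l:support}, applied to the $N$ copies of $(X_a,X_b)$, gives
\[
 H(B|Y_S)+H(B'|Y_{S^c})\le4\Lambda mT+O(T\sqrt n).
\]
By Lemma~\ref{l:subset}, $I(Y_S:Y_{S^c})\le H(Y_S)+H(Y_{S^c})-H(Y)\le2T$. Now \eqref{eq:sh2} yields
\begin{align*}
 H(Y_S|B)&\le H(Y_S|B,B')+H(B|Y_S)+H(B'|Y_{S^c})+I(Y_S:Y_{S^c})\\
 &\le\big(4\Lambda\beta/\ell+O(n^{-1/2})\big)N,
\end{align*}
and the same bound holds for $H(Y_{S^c}|B')$. As $\Lambda$ does not depend on $\ell$, all requirements are met by taking first $\ell$ and then $n$ large.

For a general $\Xcal$, enlarge the alphabets of the $\xi_e$ so that each has at least two letters. With a small probability, replace the tuple $(\xi_e)$ by an independent uniform tuple. The resulting diagram $\tilde\Xcal$ is of the kind just treated, because $a$ and $b$ are minimal in $\Cbf$. By Fano's inequality we may assume $\ikd(\Xcal,\tilde\Xcal)\le\eta/2$. Under the $N$-th power of an optimal coupling, Lemma~\ref{l:subset} gives
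\[
 H(X_{b,S}|\tilde X_{b,S})\le NH(X_b|\tilde X_b)\le\eta N/2
\]
for every random set $S$. Gluing couplings, we see that every $(\tilde\Xcal,\{b\},\eta/2)$-standard point is $(\Xcal,\{b\},\eta)$-standard. So the open set found for $\tilde\Xcal$ and $\eta/2$ serves for $\Xcal$ and $\eta$.
\end{proof}

\begin{lemma}\label{l:step}
If $\Dbf$ is rigid and $b\in\Cbf$ is incomparable with some $a\in\Dbf$, then $\Dbf\cup\{b\}$ is rigid.
\end{lemma}
\begin{proof}
Given $\Xcal$ and $\eta$, fix $\ell$ with $2g\beta/\ell\le\eta/2$, and form the tagged diagram $\Zcal_n$ for the pair $a,b$. Rigidity of $\Dbf$, applied to $\Zcal_n$ with precision $1$, gives an open set $O$. We claim that $\frac1nO$ has the required properties when $n$ is large.

Let $y$ be a summand of a point of $\frac1nO$. Then $ny$ is $(\Zcal_n,\Dbf,1)$-standard. Let this be witnessed by a coupling of $\Zcal_n^T$ with $\Acal\otimes\Acal'$ and a set $S\subset[T]$, and put $B:=A_b$, $B':=A'_b$. Since $a\in\Dbf$, we have $H(W_S|A_a)\le T$. As $B'$ is independent of $(A_a,B)$, it follows that $I(W_S:B'|B)\le T$. By \eqref{eq:tag} and Lemma~\ref{l:subset}, $m\,\E|S|\le H(W_S|Y)\le m\,\E|S|+T$. Consequently
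\begin{align*}
 H(W_S|Y_S,B)&\ge H(W_S|Y)-H(S)-H(B|Y)\ge m\,\E|S|-2T,\\
 H(W_S|B)&\le H(W_S|Y)+H(Y|B,B')+I(W_S:B'|B)\le m\,\E|S|+3T .
\end{align*}
In particular $I(Y_S:W_S|B)\le5T$.

Condition on each value of $S$, and apply Lemma~\ref{l:incidence} with $U=B$ to the coordinates in $S$. Averaging, we get a random set $R\subset S$ with $H(Y_R|W_S,B)\le2T$ and
\[
 m\,\E|R|\ge2H(W_S|Y_S,B)-H(W_S|B)-T\log\ell\ge m\,\E|S|-(7+\log\ell)T.
\]
Therefore
\[
 H(Y_S|B)\le5T+2T+\ell m\,\E|S\setminus R|\le\big(7+7\ell+\ell\log\ell\big)T .
\]
By symmetry, $H(Y_{S^c}|B')$ obeys the same bound. Since $T=N/n$, both are at most $\eta N$ for large $n$. The conditions at $c\in\Dbf$ are inherited, because $X_c^n$ is a function of $Z_c$. The cost of the coupling with $\Xcal^N$ is at most $T+\eta N/2$, and $H(S)$ and $\|[\Acal]-Ny\|$ are at most $T$. Finally, $\frac1nO$ lies within $1/n+\eta/2$ of $[\Xcal]$.
\end{proof}

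\subsection{Generic points}

\begin{theorem}\label{t:extreme}
Let $\Cbf$ be a set of at least two objects of $\Gbf$ with connected incomparability graph. Then $\Psf_\Cbf$ is not locally compact, and it contains a dense $G_\delta$ subset consisting of extremal points of $\Psf$.
\end{theorem}
\begin{proof}
Take incomparable $a,b\in\Cbf$. The diagram with a single random bit at the objects $c\ge b$ is generated on $\Cbf$, and so are its tagged diagrams. The first claim thus follows from Corollary~\ref{c:noncompact}.

By Lemmas~\ref{l:base} and~\ref{l:step} and connectedness, $\Cbf$ itself is rigid. For $r\in\mathbb N$ let $E_r$ be the set of $x\in\Psf_\Cbf$ all of whose summands are within $1/r$ of the segment from $0$ to $x$. Let $\Xcal$ be generated on $\Cbf$, let $\lambda>0$, and let $O$ be given by rigidity for $\Xcal$ and $\eta$. By Lemma~\ref{l:standard}, every summand of a point $x\in\lambda O$ is within $\lambda(\omega(\eta)+\eta)$ of the segment from $0$ to $x$. So for small $\eta$ the open set $\lambda O$ is contained in $E_r$. It lies within $\lambda\eta$ of $\lambda[\Xcal]$. Hence the interior of $E_r$ is dense in $\Psf_\Cbf$. Every point of $\bigcap_rE_r$ is extremal, and Baire's theorem completes the proof.
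\end{proof}

\begin{corollary}
For $N\ge2$, extremal points are generic in the closed cone generated by the diagrams of $N$-tuples of random variables. Their entropy vectors are dense in the entropic cone of $N$ variables.
\end{corollary}
\begin{proof}
Let $\Gbf$ be the poset of non-empty subsets of $[N]$ and let $\Cbf$ be the set of singletons. The cone in question is $\Psf_\Cbf$, so Theorem~\ref{t:extreme} applies. Entropy maps $\Psf_\Cbf$ continuously onto a dense subset of the entropic cone.
\end{proof}

\section{The tropical cone for general indexing categories}\label{s:structure}

An object outside a connected component of the incomparability graph of $\Gbf$ is comparable with every member of that component. It cannot lie between two incomparable objects, so it is above all members or below all of them. Hence the components can be numbered $\Cbf_1,\dots,\Cbf_r$ in such a way that $c<c'$ whenever $c\in\Cbf_i$, $c'\in\Cbf_j$ and $i<j$. Chains are the indexing categories in which every component is a single object.

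\begin{theorem}\label{t:structure}
For every indexing category $\Gbf$,
\[
 \mathbf{Prob}[\Gbf]=\Psf_{\Cbf_1}\oplus\dots\oplus\Psf_{\Cbf_r}.
\]
That is, each point is uniquely a sum of points of the cones $\Psf_{\Cbf_i}$, and the projections are linear and Lipschitz. If $|\Cbf_i|=1$, then $\Psf_{\Cbf_i}$ is a half-line. Otherwise $\Psf_{\Cbf_i}$ is not locally compact, and its generic point spans an extreme ray of $\mathbf{Prob}[\Gbf]$. In particular, the tropical cone is locally compact if and only if $\Gbf$ is a chain.
\end{theorem}
\begin{proof}
For a diagram $\Xcal$ and $0\le i\le r$, let $U_i$ be the joint variable of the $X_c$ with $c\in\Cbf_1\cup\dots\cup\Cbf_i$. Let $\pi_i\Xcal$ be the diagram obtained by replacing every space in the higher components by $U_i$. The operation $\pi_i$ commutes with tensor products and is $g$-Lipschitz for $\ikd$. It therefore extends to a linear Lipschitz map $\Psf\to\Psf$, with $\pi_0=0$ and $\pi_r=\mathrm{id}$.

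The maps $q_i:=\pi_i-\pi_{i-1}$ take values in the ambient Banach space and sum to the identity. On $\Psf_{\Cbf_j}$ the map $\pi_i$ is the identity for $i\ge j$ and zero for $i<j$. Thus $q_i$ is the identity on $\Psf_{\Cbf_i}$ and vanishes on the other cones. To obtain the decomposition it remains to show that $q_i(\Psf)\subset\Psf_{\Cbf_i}$.

By Theorem~\ref{t:MP}(3) it is enough to consider the class of a homogeneous diagram $\Xcal$. Its automorphisms act transitively on the values of $U_{i-1}$. Fix a value $u_0$, and for each value $u$ choose an automorphism $\gamma_u$ taking $u$ to $u_0$. Send an atom $v$ of the initial space to $(u,\gamma_uv)$, where $u=U_{i-1}(v)$. Every space indexed by $\Cbf_i\cup\dots\cup\Cbf_r$ determines $u$, so this map induces an isomorphism
\[
 \pi_i\Xcal\cong\pi_{i-1}\Xcal\otimes(\pi_i\Xcal\mid u_0).
\]
The last factor is $\pi_i\Xcal$ conditioned on $U_{i-1}=u_0$. It is trivial below $\Cbf_i$, and above $\Cbf_i$ it equals the joint variable of its spaces in $\Cbf_i$. So it is generated on $\Cbf_i$, and its class is $q_i[\Xcal]$.

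If $|\Cbf_i|=1$, a diagram generated on $\Cbf_i$ is given by one probability space, and its class is determined linearly by the entropy of that space, by Theorem~\ref{t:MP}(4). The other components are covered by Theorem~\ref{t:extreme}.
\end{proof}

\end{document}
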